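# On Densification for SimHash and Gaussian Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

One permutation hashing followed by densification computes $k$ minwise hashes of a set of size $d$ in $O(d+k\log k)$ expected time, with the exact locality sensitive hashing (LSH) property [Mai et al., 2019]. The standard hashes for angles and Euclidean distances use Gaussian projections, which cost $O(dk)$ for a vector with $d$ non-zero entries. We show that Gaussian projections can also be densified, with no bias and no increase in variance. We construct a random matrix in which any three rows are independent and exactly Gaussian. It is applied by updating $2k$ counters, in polylogarithmic time per non-zero entry, and then running one Walsh–Hadamard transform. SimHash, Euclidean LSH and random Fourier features can therefore be computed in time nearly linear in $d+k$, with the same mean and variance as under a dense Gaussian matrix. We also prove a converse for linear densifications with bounded cancellation. With nearly linear space and polylogarithmic update cost, four-wise independent Gaussian rows are impossible, and so are pairwise independent rows for every other symmetric stable law.

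## 1 INTRODUCTION

Documents, user histories and similar records are commonly stored as sparse vectors with real weights. Such a vector $x\in\mathbb R^n$ has $d\ll n$ non-zero entries, and two vectors are compared through their angle $\theta=\theta(x,y)$. A sketch $s(x)=(s(x)_1,\dots,s(x)_k)$ has the *LSH property* for angles if

$$\Pr\big(s(x)_i=s(y)_i\big)=1-\frac{\theta}{\pi}\tag{1}$$

for all $i$ and all non-zero $x,y$. SimHash [Charikar, 2002] achieves this with $s(x)=\operatorname{sign}(Gx)$, where $G$ is a $k\times n$ matrix of independent standard Gaussians. The fraction of matching coordinates has variance

$$V=\frac1k\cdot\frac\theta\pi\Big(1-\frac\theta\pi\Big).$$

Computing the sketch takes $O(dk)$ time.

Classical minwise hashing has the same cost, and densification was invented to avoid it. One first hashes the input into $k$ bins [Li et al., 2012], and then turns this sparse summary into $k$ aligned hash values [Shrivastava and Li, 2014, Shrivastava, 2017]. The routine of [Mai et al., 2019] gives a total expected time of $O(d+k\log k)$ in a single pass, with the exact LSH property for Jaccard similarity. [Dahlgaard et al., 2017] obtain the same time bound by a different method.

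To our knowledge, no such result has been available for Gaussian projections. Existing accelerations are of two kinds.

The first kind uses a structured matrix. Fastfood [Le et al., 2013] and circulant embeddings [Yu et al., 2015] are unbiased. However, their running time is at least linear in the ambient dimension $n$, and their rows are dependent, so each estimator needs its own variance analysis. Recent work on fast random features and one-bit estimators includes [Mahabadi et al., 2026, Korakitis and Nakos, 2026, Smola, 2026].

The second kind first hashes the features into $K$ bins with random signs, as in CountSketch [Charikar et al., 2002]. The result closest to ours is that of [Kapralov et al., 2016]. It follows CountSketch by a dense Gaussian matrix, and approximates the projections of $r$ vectors to a small constant error in total variation, in input-sparsity time plus $\tilde O(k^{1.5}r^3)$. Hashing the features violates (1), since $(1,0)$ and $(2,1)$ become parallel whenever their two features share a bin. This bias is small, but it can be large for statistics of many vectors. For instance, the largest projection of the $n$ coordinate vectors has mean about $\sqrt{2\ln n}$ before hashing and at most $\sqrt{2\ln 2K}$ afterwards.

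We show that neither compromise is needed. Below, $C$ is an absolute constant.

**Theorem 1.1.** *Let $k$ be a power of two. For every $n$ there is a random $k\times n$ matrix $G$ with independent columns that has the following properties.*

1. *Any three distinct rows of $G$ are independent standard Gaussian vectors.*
2. *For every integer $B\ge1$, there is a linear sketch of $2k$ numbers that processes an update to one coordinate of $x$ in expected time $O(\log^Ck+B)$. From this sketch, a densification routine computes every coordinate of $Gx$ to within $2^{-B}\|x\|_1$ in total time $O(k\log k)$.*

The matrix does not depend on $B$, which only sets the numerical precision. Discrete hash values can be computed with no error.

**Corollary 1.2.** *For every $x$ with $d\geq1$ non-zero entries, $\operatorname{sign}(Gx)$ can be computed exactly in expected time $O\big(d(\log^Ck+\log d)+k\log k\big)$. This sketch satisfies (1), and its collision estimator has variance exactly $V$.*

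Table 1 compares the guarantees. We know of no earlier nearly linear time transform with pairwise independent Gaussian rows, even for dense inputs with $d=n=k$.

Table 1: Computing $k$ sign projections. Here $\rho$ bounds $\|x\|_\infty/\|x\|_2$ for both inputs, and $\tilde O$ hides factors polylogarithmic in $d$ and $k$.

| Method | Time | Exact LSH property | Variance |
|---|---|---|---|
| Dense Gaussian matrix | $O(dk)$ | yes | $V$ |
| Circulant, $k\le n$ [Yu et al., 2015] | $O(n\log n)$ | yes | at most $V+32\rho$ |
| $K\ge k$ bins, then a fast transform | $O(d+K\log K)$ | no | depends on the transform |
| Corollary 1.2 | $\tilde O(d+k)$ | yes | $V$ |

### 1.1 OUR CONTRIBUTIONS

The first contribution is Theorem 1.1. Since it concerns the law of the rows, it covers every estimator that averages a function of a row. The function may be discontinuous and may depend on a whole data set. As with one permutation hashing, the summary is maintained in one pass and densified only when needed. Because it is linear, it also supports merging and deletions.

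The second contribution is a characterization of what linear densification can achieve (Theorem 2.2). Among symmetric stable laws, nearly linear space allows $t$-wise independent rows, for $t\ge2$, exactly when the law is Gaussian and $t\le3$. More generally, for every fixed $t$, the number of counters needed for $t$-wise independent Gaussian rows is $k^{\lfloor t/2\rfloor}$ up to polylogarithmic factors.

### 1.2 PRELIMINARIES AND NOTATIONS

We write $k=2^b$ and index the rows $g_i$ of $G$ by $i\in\mathbb F_2^b$. Other values of $k$ are handled by rounding up and discarding rows. Features are indexed by $a\in[n]$. The standard Gaussian density is $\varphi$, and $\hat f(t)=\int f(x)e^{\mathrm itx}dx$.

As in [Mai et al., 2019], hash functions are fully random. Thus each feature has its own reproducible supply of independent bits and uniform reals, each read in constant time. Arithmetic, comparisons and elementary functions of real numbers have unit cost.

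#### 1.2.1 Estimators from Gaussian Rows

Many estimators have the form

$$\tilde F=\frac1k\sum_iF(g_i,o_i),\tag{2}$$

where the $o_i$ are independent, identically distributed auxiliary variables, independent of $G$. For SimHash, $F$ indicates that $\langle g_i,x\rangle$ and $\langle g_i,y\rangle$ have the same sign. For Euclidean LSH [Datar et al., 2004], it indicates a collision of the hash $\lfloor\langle g_i,x\rangle+o_i\rfloor$, with $o_i$ uniform in $[0,1]$. For random Fourier features [Rahimi and Recht, 2007], $F=\cos\langle g_i,x-y\rangle$.

#### 1.2.2 Random Parities

The *Walsh vectors* are $H_\beta(i)=(-1)^{\langle\beta,i\rangle}$ for $\beta\in\mathbb F_2^b$. They are closed under coordinatewise products. The Walsh–Hadamard transform computes $\sum_\beta u_\beta H_\beta$ from $u$ in $O(k\log k)$ time.

A *random parity* is a uniformly chosen Walsh vector multiplied by an independent random sign. Its values at any three distinct indices are independent uniform signs, because any three distinct vectors $(1,i)$ are linearly independent over $\mathbb F_2$.

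### 1.3 NEW DENSIFICATION ROUTINE

If every column of $G$ were one random parity, an update would change one counter, and one transform would return $Gx$. Taking a Fourier transform of CountSketch in this way is a familiar device [Pagh, 2013]. The rows would be three-wise independent, but their entries would be signs.

To approach a Gaussian, we can combine several parities in each column. We can then repair the remaining error by overwriting a few entries, as in the mixture method for random variate generation [Devroye, 1986]. There are two obstacles. First, we can afford only about one overwritten entry per column, so polylogarithmically many Walsh vectors must give error $1/k$. The central limit theorem is far too slow for this. Second, we have no time to inspect the column, so the positions to overwrite must be chosen blindly. This calls for a density that is at most $(1+1/k)\varphi$ at every point, including the far tails.

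We meet both requirements with a weighted sum of biased coins. A coin whose bias is a multiple of $1/Q$, for a power of two $Q$, needs fewer than $Q$ Walsh vectors. If the biases are spread with intensity $dp/(p(1-p))$, all cumulants beyond the second cancel. This is a continuous form of the known representation of a discrete Gaussian by infinitely many coins [Kemp, 1997]. We replace the continuum by a quadrature rule whose error has a fixed sign. This makes the error exponentially small in the center and keeps the tails below the Gaussian.

## 2 DENSIFICATION CHARACTERIZATION

This section defines linear densification and determines how much independence it permits.

### 2.1 Formalization

A linear densification maps counters $u_1,\dots,u_K$ to $\sum_ju_jD_j$ for some vectors $D_j\in\mathbb R^k$. If a feature changes $s$ counters, then its column is a combination of $s$ of these vectors.

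**Definition 2.1** (Linear Densification). Let $K,s,\kappa\ge1$. A $k\times n$ matrix has a *$(K,s,\kappa)$-densification* if there are unit vectors $D_1,\dots,D_K\in\mathbb R^k$ such that at least half of its columns $v$ admit a representation

$$\Big\|v-\sum_{l=1}^sc_lD_{j_l}\Big\|_\infty\le\frac14,\qquad |c_l|\le\kappa\|v\|_2.$$

The parameter $\kappa$ limits cancellation between the terms. The vectors $D_j$ may depend on the whole matrix, and no bound is placed on the time needed to combine them.

Let $\mu_2$ be the standard Gaussian law. For $0<\alpha<2$, let $\mu_\alpha$ be the stable law with characteristic function $e^{-|t|^\alpha}$, which is used for hashing $\ell_\alpha$ distances.

Call a pair $(\alpha,t)$ *densifiable* if there is a constant $c$ with the following property. For all large $k=2^b$ and all $n$, some random matrix with $t$-wise independent rows, each of law $\mu_\alpha^{\otimes n}$, has a $(k\log^ck,\log^ck,\log^ck)$-densification with probability at least $1/2$.

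### 2.2 A NECESSARY AND SUFFICIENT CONDITION

**Theorem 2.2.** *Let $0<\alpha\le2$ and $t\ge2$. The pair $(\alpha,t)$ is densifiable if and only if $\alpha=2$ and $t\le3$.*

Necessity follows from two lemmas. In both, $k,K,s,\kappa$ are fixed and $n\to\infty$. Their proofs use finitely many averages over columns, each involving only rows that are mutually independent. By the law of large numbers, all these averages converge in probability to their expectations.

**Lemma 2.3.** *Let $k\ge64$, and let the rows be $2r$-wise independent standard Gaussian vectors. There is $c_r>0$, depending only on $r$, such that if $K<c_rk^r/(s\kappa)^{2r}$, the probability of having a $(K,s,\kappa)$-densification tends to zero.*

*Proof.* With probability tending to one, the following two statements hold.

- The average of $(\|v\|_2^2-k)^2$ over the columns is at most $3k$.
- For every unit vector $D$, the average of $\langle D,v\rangle^{2r}$ is at most $2(2r-1)!!$.

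The second holds uniformly in $D$ because the averages of all monomials of degree $2r$ converge.

By the first statement, at most a quarter of the columns have $\|v\|_2<\sqrt k/2$. If a densification exists, at least a quarter therefore have both a representation and $\|v\|_2\ge\sqrt k/2$. For such a column, the error of the representation has Euclidean norm at most $\|v\|_2/2$. Hence $\sum_lc_l\langle D_{j_l},v\rangle\ge\|v\|_2^2/2$, and some $j$ satisfies

$$|\langle D_j,v\rangle|\ge\frac{\sqrt k}{4s\kappa}.$$

By the second statement, each $j$ does so for at most a fraction $2(2r-1)!!\,(4s\kappa)^{2r}/k^r$ of the columns. Summing over $j$ gives $K\ge c_rk^r/(s\kappa)^{2r}$. ■

**Lemma 2.4.** *Let $\alpha<2$, and let the rows be pairwise independent with law $\mu_\alpha^{\otimes n}$. There is $c_\alpha>0$, depending only on $\alpha$, such that if $K<c_\alpha k^2/(\kappa^4s^{6+4/\alpha})$, the probability of having a $(K,s,\kappa)$-densification tends to zero.*

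*Proof.* Implied constants depend on $\alpha$. We use the standard estimate $\Pr(|X|>\tau)=\Theta(\tau^{-\alpha})$ for $X\sim\mu_\alpha$ and $\tau\ge1$.

We may assume $64s/k\le\Pr(|X|>1)$, since otherwise the hypothesis is empty for small $c_\alpha$. Choose $\tau\ge1$ with $\Pr(|X|>\tau)=64s/k$, so that $\tau=\Theta((k/s)^{1/\alpha})$. Call an entry *large* if its absolute value exceeds $\tau$.

Since $\mathrm E\min(X^2,L^2)=O(L^{2-\alpha})$, we can choose $L=O(k^{1/\alpha})$ with $k\,\mathrm E\min(X^2,L^2)\le L^2/32$. With probability tending to one, the following hold.

- At most $1/16$ of the columns have $\|v\|_2>L$. This is Markov's inequality for $\sum_i\min(v_i^2,L^2)$.
- At most $1/16$ of the columns have $s$ or fewer large entries. This is Chebyshev's inequality, since the count has mean $64s$ and variance at most $64s$.
- Any two given coordinates are both large in at most a fraction $2(64s/k)^2$ of the columns.

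If a densification exists, at least a quarter of the columns have a representation, norm at most $L$, and more than $s$ large entries. Each large entry receives at least $\tau/(2s)$ in absolute value from one of the $s$ terms. Two of these entries receive it from the same term. Their indices both lie in

$$I_j=\{i:|D_j(i)|\ge\eta\},\qquad \eta=\frac{\tau}{2s\kappa L}=\Omega\big(\kappa^{-1}s^{-1-1/\alpha}\big),$$

for some $j$. Since $|I_j|\le\eta^{-2}$, the third statement gives $1/4\le K\eta^{-4}(64s/k)^2$. This contradicts the hypothesis when $c_\alpha$ is small. ■

Lemma 2.3 with $r=2$ and Lemma 2.4 prove necessity in Theorem 2.2. Sufficiency is Lemma 3.5.

## 3 A DENSIFICATION SCHEME FOR GAUSSIAN PROJECTIONS

We now construct the matrix of Theorem 1.1. We then bound the running time (Lemma 3.3), identify the law of the rows (Lemma 3.4) and compute the variance (Lemma 3.7). The construction rests on the following lemma, which is proved in Section 4.

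**Lemma 3.1.** *For every sufficiently large power of two $m$, one can compute in time $m^{O(1)}$ a power of two $Q$, biases $p_1,\dots,p_N\in(0,1)$ that are multiples of $1/Q$, weights $w_1,\dots,w_N\in(0,1]$, and numbers $\sigma\ge1$ and $A\ge m$, with the following properties. The numbers $Q,N,\sigma,A$ are at most $m^{O(1)}$, and $1+\sum_jw_j\le A\sigma$. Let*

$$Y=\frac1\sigma\Big(\sum_{j=1}^Nw_j(\xi_j-p_j)+2^{-m}(U_1+U_2+U_3+U_4)\Big),\tag{3}$$

*where $\xi_j\sim\mathrm{Bernoulli}(p_j)$, each $U_l$ is uniform on $[-1,1]$, and all are independent. Then $Y$ has a continuous density $f$ satisfying*

$$f(x)\le(1+2^{-m/2})\varphi(x)\ \text{ for all }x,\qquad |\hat f(t)|\le2^{-m/2}|t|^{-3}\ \text{ for }|t|\ge m.$$

Fix the smallest admissible $m\ge2\log_2k$. Then $(1-1/k)f\le\varphi$, so

$$\varrho=k\varphi-(k-1)f$$

is a probability density.

**The matrix.** Each feature $a$ builds its column from its own randomness, in three steps. All parities used are independent.

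1. For each $j$, fix a set $T_j\subseteq\{\pm1\}^{\log_2Q}$ of size $p_jQ$ and draw $\log_2Q$ random parities. Let $\xi_j(i)$ indicate that their values at $i$ form a point of $T_j$.
2. For each $l\le4$, let $U_l(i)=\sum_{h\ge1}2^{-h}\chi_{l,h}(i)$, where the $\chi_{l,h}$ are random parities. Define $Y_a(i)$ by (3).
3. *Mark* each index $i$ independently with probability $1/k$. If $i$ is marked, let $G_{ia}$ be an independent draw from $\varrho$. Otherwise let $G_{ia}=Y_a(i)$.

Let $Y_a^B$ be obtained from $Y_a$ by keeping only the digits $h\le B$. Then $\|Y_a-Y_a^B\|_\infty\le2^{-B}$, and both vectors have entries in $[-A,A]$.

Expand the indicator of $T_j$ as a multilinear polynomial. Its constant term is $p_j$, its other coefficients lie in $[-1,1]$, and every product of parities is a signed Walsh vector. Hence $Y_a^B$ is an explicit sum of at most $NQ+4B$ terms $cH_\beta$ with $|c|\le1$. Algorithm 1 stores these terms in one array and the corrections at marked indices in another.

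**Algorithm 1** Gaussian Densification

```
state: arrays u and u' of length k, initially zero

UPDATE(a, Δ):                      // x_a ← x_a + Δ
 1: for each term c·H_β of Y_a^B do
 2:     u[β] ← u[β] + Δ·c
 3: for each index i marked by a do
 4:     u'[i] ← u'[i] + Δ·(G_ia − Y_a^B(i))

DENSIFY:
 5: return WalshHadamard(u) + u'
```

The output is $G^Bx$, where $G^B_{ia}$ equals $G_{ia}$ at marked positions and $Y^B_a(i)$ elsewhere. Every coordinate is therefore within $2^{-B}\|x\|_1$ of the corresponding coordinate of $Gx$.

### 3.1 RUNNING TIME

The only step that needs care is drawing from $\varrho$. We use rejection sampling with lazy evaluation of a series [Devroye, 1986].

**Lemma 3.2.** *An exact sample from $\varrho$ can be drawn in expected time $m^{O(1)}$.*

*Proof.* We have $|\hat\varrho|\le1$. Since $k\le2^{m/2}$, both $k|\hat f(t)|$ and $ke^{-t^2/2}$ are at most $|t|^{-3}$ for $|t|\ge m$. Fourier inversion then gives $\varrho\le m$. Outside $[-A,A]$ we have $\varrho(x)=k\varphi(x)\le e^{-|x|}$. Thus $\varrho$ lies under the envelope $me^{1-|x|/A}$, whose area is $2eAm$.

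Draw a uniform point under the envelope, and accept its abscissa $x$ if its height is below $\varrho(x)$. For $|x|>A$, this test takes constant time. For $|x|\le A$, use the absolutely convergent series

$$f(x)=\frac1{2A}\sum_{j\in\mathbb Z}\hat f(\pi j/A)\,e^{-\mathrm i\pi jx/A}.$$

By (3), each coefficient is a product of $N+4$ elementary factors. For $T\ge m$, the terms with $|\pi j/A|\le T$ give $\varrho(x)$ to within $T^{-2}$ in time $O(ANT)$.

Start at $T=m$ and double $T$ until the test is decided. The height is uniform on an interval of length at least $m$, so the test is still undecided at $T$ with probability $O(T^{-2})$. One trial therefore has expected cost $O(ANm)$. The expected number of trials is $2eAm$, and Wald's identity completes the proof. ■

**Lemma 3.3.** *In Algorithm 1, an update takes expected time $O(\log^Ck+B)$, and densification takes time $O(k\log k)$.*

*Proof.* Listing the terms of $Y_a^B$ takes time $m^{O(1)}+O(B)$. So does evaluating $Y_a^B$ at one index, using a table of the parities of $b$-bit strings. The marked indices are generated by geometric jumps, and their expected number is one. Each needs one such evaluation and one draw from $\varrho$. Now apply Lemma 3.2 and $m=O(\log k)$. Densification is a single transform. ■

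### 3.2 LSH PROPERTY

**Lemma 3.4.** *Any three distinct rows of $G$ are independent standard Gaussian vectors.*

*Proof.* Fix three indices. Consider the values of all parities at these indices, together with the marks and draws from $\varrho$ at these indices, over all features. These variables are mutually independent, by Section 1.2.2. The entry $G_{ia}$ depends only on those belonging to the pair $(i,a)$. Hence the $3n$ entries are independent.

For fixed $(i,a)$, the variables $\xi_j(i)$ and $U_l(i)$ have the joint law required in (3). So $G_{ia}$ has density $(1-1/k)f+\varrho/k=\varphi$. ■

Lemmas 3.3 and 3.4, with the error bound following Algorithm 1, prove Theorem 1.1. They also show that $\operatorname{sign}(Gx)$ satisfies (1). The next lemma completes Theorem 2.2, by taking $r=1$, and shows that Lemma 2.3 is tight up to polylogarithmic factors.

**Lemma 3.5.** *For every fixed $r\ge1$, all large $k$ and all $n$, there is a random matrix with $(2r+1)$-wise independent standard Gaussian rows that has a $(k^r+k,\,NQ+24,\,A)$-densification with probability at least $1/2$.*

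*Proof.* Identify the row indices with the field $\mathbb F_{2^b}$, and replace $H_\beta(i)$ by $(-1)^{\langle\beta,(i,i^3,\dots,i^{2r-1})\rangle}$ with $\beta\in\mathbb F_2^{br}$. These $k^r$ vectors are closed under products. A uniformly chosen one, multiplied by a random sign, has $(2r+1)$-wise independent uniform coordinates [Alon et al., 1986]. The construction and the proof of Lemma 3.4 therefore carry over.

Take $B=2$. Let the $D_j$ be these vectors, normalized, together with the coordinate vectors. Call a column $v$ good if it has at most $16$ marks, $\|v\|_\infty\le A$ and $\|v\|_2\ge\sqrt k/2$. Each condition fails with probability at most $1/16$, by Markov's inequality, the Gaussian tail bound and Chebyshev's inequality respectively. So at least half the columns are good with probability at least $1/2$.

A good column is represented by at most $NQ+8$ terms of norm at most $\sqrt k$ and at most $16$ corrections of size at most $2A$. Both bounds are at most $A\|v\|_2$. ■

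**Lemma 3.6.** *The vector $\operatorname{sign}(Gx)$ can be computed exactly in expected time $O\big(d(\log^Ck+\log d)+k\log k\big)$.*

*Proof.* Run Algorithm 1 with $B=B_0=\lceil\log_2(k^2d)\rceil$. The sign of an output coordinate is certainly correct if its absolute value exceeds $2^{-B}\|x\|_1$. While some coordinate fails this test, increase $B$ by one and add the new digits directly, in time $O(dk)$.

If coordinate $i$ fails at precision $B$, then $|\langle g_i,x\rangle|\le2^{1-B}\sqrt d\,\|x\|_2$. This has probability at most $2^{1-B}\sqrt d$. The expected extra time is therefore at most

$$\sum_{B\ge B_0}O(dk)\cdot k\,2^{1-B}\sqrt d=O(d).\qquad■$$

The same argument computes the Euclidean hashes $\lfloor\langle g_i,x\rangle+o_i\rfloor$ exactly, with $\log d$ replaced by $\log(2+\|x\|_1)$. There the uniform offset leaves a coordinate undecided with probability at most $2^{2-B}\|x\|_1$.

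### 3.3 VARIANCE

**Lemma 3.7.** *For every square integrable $F$, the estimator (2) has the same mean and variance under $G$ as under a matrix of independent Gaussians.*

*Proof.* By Lemma 3.4, each term has the same law in both cases, and distinct terms are independent. All covariances vanish, so $\operatorname{Var}(\tilde F)=\operatorname{Var}(F)/k$. ■

Corollary 1.2 follows from Lemmas 3.4, 3.6 and 3.7.

## 4 A GAUSSIAN FROM FEW COINS

It remains to prove Lemma 3.1. Throughout, $m$ is a sufficiently large power of two, and

$$\delta=\frac1{8m^2},\qquad I=[\delta,1-\delta],\qquad y_0=\frac1{25m},\qquad Z=33m^2.$$

We use three classical facts. For the first two see [Szegő, 1975]. The third is Theorem 5.1 of [Trefethen and Weideman, 2014].

- **(F1) Gauss quadrature.** If a finite measure $\nu$ on $[0,1]$ has positive density, then some positive measure on $m$ points of $(0,1)$ agrees with $\nu$ on all polynomials of degree at most $2m-1$.
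- **(F2) Polynomial inequalities.** A real polynomial $P$ of degree at most $\ell$ satisfies $\max|P'|\le(2\ell^2/L)\max|P|$ on an interval of length $L$. It also satisfies $\max_{[0,1]}P^2\le(\ell+1)^2\int_0^1P^2$.
- **(F3) Trapezoidal rule.** Let $F$ be analytic in $|\operatorname{Im}s|<\tau$ and tend to zero uniformly there as $|s|\to\infty$. If $\int|F|\le J$ along every horizontal line in the strip, then $\big|h\sum_{l\in\mathbb Z}F(lh)-\int_{\mathbb R}F\big|\le2J/(e^{2\pi\tau/h}-1)$ for all $h>0$.

### 4.1 CHOOSING THE BIASES

For $|\operatorname{Im}z|\le\pi/2$ and $p\in[0,1]$, define

$$\psi_z(p)=\frac{e^z-1}{1-p+pe^z},\qquad L_p(z)=z\int_0^1\psi_{tz}(p)\,dt.$$

For $\xi\sim\mathrm{Bernoulli}(p)$ we have

$$\mathrm E\,e^{z(\xi-p)}=\exp\big(p(1-p)L_p(z)\big),\qquad \int_0^1\psi_z(p)\,dp=z.\tag{4}$$

In the first identity, both sides equal $1$ at $z=0$ and have logarithmic derivative $p(1-p)\psi_z(p)$. The second follows by direct integration, and is the cancellation of cumulants mentioned in Section 1.3. We first move this integral away from the endpoints while controlling the sign of the error.

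**Lemma 4.1.** *There is a probability measure $\omega^*$ on $I$, at least half of Lebesgue measure on $I$, such that for $|\operatorname{Im}z|\le y_0$ and $t\in[0,1]$,*

$$\operatorname{Re}\Big(z\int\psi_{tz}\,d\omega^*\Big)\le t\operatorname{Re}(z^2)+4^{-m}.$$

*Proof.* Let $\nu$ have density $1/2$ on $I$ and $1$ on $[0,1]\setminus I$. Let $\gamma$ be its Gauss rule from (F1), with nodes $q_1,\dots,q_m$, and put $W(p)=\prod_j(p-q_j)$. Define $\omega^*$ as $\gamma$ plus half of Lebesgue measure on $I$. Its total mass is one.

We check that the nodes lie in $I$. For $P=W/(p-q_j)$, exactness of the rule gives $q_j=\int pP^2d\nu/\int P^2d\nu$. By (F2), at least half of $\int_0^1P^2$ comes from $p\ge1/(2m^2)$. The density of $\nu$ lies between $1/2$ and $1$, so $q_j\ge1/(8m^2)$. By symmetry, $q_j\le1-\delta$.

Next we compute the error. For $z\ne0$ we have $\psi_z(p)=1/(p-p_0)$, where $p_0=1/(1-e^z)\notin[0,1]$. The function $(1-W(p)^2/W(p_0)^2)\,\psi_z(p)$ is a polynomial of degree $2m-1$ that agrees with $\psi_z$ at the nodes. By (4) and (F1),

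$$\mathrm{Err}(z):=z-\int\psi_z\,d\omega^*=\int\psi_z\,d(\nu-\gamma)=\prod_{j=1}^m\psi_z(q_j)^2\int W^2\psi_z\,d\nu.\tag{5}$$

It suffices to show that $\operatorname{Re}(z\,\mathrm{Err}(tz))\ge-4^{-m}$. This is clear if $tz=0$. Otherwise write $y=\operatorname{Im}z$ and consider two cases.

- Suppose $|\operatorname{Re}z|<1/8$. Then $|z|\le1/4$, so $|\psi_{tz}|\le1/2$ on $[0,1]$. Since $|W|\le1$ there, (5) gives $|z\,\mathrm{Err}(tz)|\le4^{-m}$.
- Suppose $|\operatorname{Re}z|\ge1/8$. Write
$$\frac{\psi_{tz}(p)}{tz}=\frac{\int_0^1e^{stz}\,ds}{1-p+pe^{tz}}.$$
The numerator and denominator both have argument between $0$ and $ty$. Their ratio therefore lies in the convex cone $|\arg|\le|y|$. By (5), $z\,\mathrm{Err}(tz)$ is $z^{2m+2}$ times a number with $|\arg|\le(2m+1)|y|$. Since the exponent is even, $|\arg z^{2m+2}|\le8(2m+2)|y|$. The total is at most $35my_0<\pi/2$, so the real part is non-negative.

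The two cases give the lemma. ■

We now move the measure onto a grid of polynomial size. Rounding alone would cause an error of order $1/Q$, but the uniform part of $\omega^*$ leaves room to correct it.

**Lemma 4.2.** *Let $\ell=8m^3$ and $Q=512\ell^4$, and let $\Gamma$ be the set of multiples of $1/Q$ in $I$. There are numbers $\omega_p\ge1/(8Q)$, for $p\in\Gamma$, that sum to one and satisfy*

$$\operatorname{Re}\sum_{p\in\Gamma}\omega_pL_p(wz)\le\frac{w^2}2\operatorname{Re}(z^2)+w(1+|z|)4^{-m}\tag{6}$$

*for $|\operatorname{Im}z|\le y_0$ and $w\in[0,1]$. Moreover, $|L_p(z)|\le8m^2|z|$ for $p\in I$ and $|\operatorname{Im}z|\le\pi/2$.*

*Proof.* The endpoints of $I$ belong to $\Gamma$. Moving the mass of $\omega^*$ to the nearest grid points gives masses $\omega^0_p\ge1/(4Q)$. For a real polynomial $P$ of degree at most $\ell$, put

$$e(P)=\int P\,d\omega^*-\sum_{p}\omega_p^0P(p),$$

and let $\|P\|$ be its maximum absolute value on $I$.

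By (F2), $\|P'\|\le4\ell^2\|P\|$, so $|e(P)|\le2\ell^2\|P\|/Q$. Also $|P|\ge\|P\|/2$ on a subinterval of length $1/(8\ell^2)$, which contains at least $Q/(16\ell^2)$ grid points. Therefore

$$|e(P)|\le\frac{64\ell^4}{Q^2}\sum_{p\in\Gamma}|P(p)|=\frac1{8Q}\sum_{p\in\Gamma}|P(p)|.$$

By the Hahn–Banach theorem in $\ell_1(\Gamma)$, we can write $e(P)=\sum_p\varepsilon_pP(p)$ with all $|\varepsilon_p|\le1/(8Q)$. Set $\omega_p=\omega_p^0+\varepsilon_p$. These numbers are at least $1/(8Q)$, and they agree with $\omega^*$ on polynomials of degree at most $\ell$.

To pass from polynomials to $\psi_z$, put $h=\psi_z(1/2)=2(e^z-1)/(e^z+1)$. For $|\operatorname{Im}z|\le\pi/2$ we have $|h|\le2$, and

$$\psi_z(p)=\frac{h}{1+(p-1/2)h}.$$

On $I$ this is a geometric series whose ratio has modulus at most $1-2\delta$. Hence $|\psi_z(p)|\le1/\delta=8m^2$, which gives the bound on $L_p$. Truncating the series at degree $\ell$ changes it by at most $8m^2e^{-2\delta\ell}=8m^2e^{-2m}$. Consequently

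$$\Big|\sum_p\omega_p\psi_z(p)-\int\psi_z\,d\omega^*\Big|\le16m^2e^{-2m}\le4^{-m}.$$

With Lemma 4.1, this gives $\operatorname{Re}\big(z\sum_p\omega_p\psi_{tz}(p)\big)\le t\operatorname{Re}(z^2)+(1+|z|)4^{-m}$. Integrating over $t\in[0,w]$ proves (6). ■

Suitable numbers $\omega_p$ can be computed in time $m^{O(1)}$. Indeed, $W$ is the monic orthogonal polynomial of $\nu$ and has rational coefficients. Reducing powers of $p$ modulo $W$ gives the moments of $\gamma$ exactly. The lower bounds and moment conditions on $\omega$ then form a rational linear program of polynomial size.

### 4.2 CHOOSING THE WEIGHTS

Let $C_0$ be a large absolute constant, and put

$$M=2C_0m^9Q,\qquad \sigma^2=M\sqrt{\pi/2},\qquad n_p=\frac{M\omega_p}{p(1-p)}\ge C_0m^9.$$

We would like to use $n_p$ coins of bias $p$, but $n_p$ need not be an integer. We instead let $n_p$ set the spacing of the weights. For every $p\in\Gamma$ and every integer $l$ with $|l|\le mn_p$, take one coin with bias $p$ and weight $e^{-(l/n_p)^2}$.

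This defines the list $(p_j,w_j)$. Let $S=\sum_jw_j(\xi_j-p_j)$. Since $\sum_pn_p\le16m^2M$, we have

$$N\le48m^3M,\qquad \sum_jw_j\le\sum_p(1+\sqrt\pi\,n_p)\le32m^2M.$$

Thus $A=32m^2\sigma$ satisfies the size requirements of Lemma 3.1.

**Lemma 4.3.** *If $|z|\le Z$ and $|\operatorname{Im}z|\le y_0$, then*

$$|\mathrm E\,e^{zS}|\le\exp\big(\sigma^2\operatorname{Re}(z^2)/2+2^{-m}\big).$$

*Proof.* Put $F_p(s)=L_p(ze^{-s^2})$. By (4),

$$\ln|\mathrm E\,e^{zS}|=M\operatorname{Re}\sum_p\omega_p\cdot\frac1{n_p}\sum_{|l|\le mn_p}F_p(l/n_p).$$

In the strip $|\operatorname{Im}s|<1/(3Z)$, the derivative of $e^{-s^2}$ has modulus at most $3$. Hence $|\operatorname{Im}(ze^{-s^2})|\le y_0+1<\pi/2$. So $F_p$ is analytic in this strip, and Lemma 4.2 gives $|F_p(s)|\le16m^2Ze^{-(\operatorname{Re}s)^2}$.

Apply (F3) with $h=1/n_p$, noting that $n_p/(3Z)\ge m$. The omitted terms with $|l|>mn_p$ contribute at most $m^{O(1)}e^{-(m-1)^2}$. Therefore

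$$\Big|\frac1{n_p}\sum_{|l|\le mn_p}F_p(l/n_p)-\int_{\mathbb R}F_p\Big|\le m^{O(1)}4^{-m}.$$

Now integrate (6) with $w=e^{-s^2}$ over $s\in\mathbb R$. Since $M\int e^{-2s^2}ds=\sigma^2$ and $M=m^{O(1)}$, we get

$$\ln|\mathrm E\,e^{zS}|\le\sigma^2\operatorname{Re}(z^2)/2+m^{O(1)}4^{-m}.$$

The last term is at most $2^{-m}$ for large $m$. ■

**Lemma 4.4.** *For real $\lambda,y$ with $|\lambda|\le Z$ and $y_0\le|y|\le2^{8m}$,*

$$|\mathrm E\,e^{(\lambda+\mathrm iy)S}|\le e^{-m^2}\,\mathrm E\,e^{\lambda S}.$$

*Proof.* The ratio $|\mathrm E\,e^{(\lambda+\mathrm iy)S}|/\mathrm E\,e^{\lambda S}$ is a product of one factor per coin, each at most one. For a fair coin of weight $w$, the square of the factor is

$$1-\frac{\sin^2(wy/2)}{\cosh^2(w\lambda/2)}.$$

Let $\eta=\min(1/Z,1/|y|)$. If $w\in[\eta/e,\eta]$, then $w|\lambda|\le1$ and $y_0/(eZ)\le w|y|\le1$. The factor is then at most $\exp(-c/m^6)$ for an absolute constant $c>0$.

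The numbers $s\ge0$ with $e^{-s^2}\in[\eta/e,\eta]$ form a subinterval of $[0,m]$ of length at least $1/(2m)$. Since $1/2\in\Gamma$, at least $n_{1/2}/(2m)-1\ge C_0m^8/4$ fair coins have such a weight. Taking $C_0\ge4/c$ proves the lemma. ■

### 4.3 BOUNDING THE DENSITY

*Proof of Lemma 3.1.* Let $X=\sigma Y=S+2^{-m}(U_1+\dots+U_4)$. Its density $f_X$ is continuous and vanishes outside $|x|\le32m^2\sigma^2$. Each uniform term satisfies

$$\big|\mathrm E\,e^{(\lambda+\mathrm iy)2^{-m}U_l}\big|\le e^{2^{-m}|\lambda|}\min(1,2^m/|y|).$$

We claim that for $|\lambda|\le32m^2$ and all real $y$,

$$\big|\mathrm E\,e^{(\lambda+\mathrm iy)X}\big|\le(1+2^{-3m/4})\,e^{\sigma^2\lambda^2/2}\Big(e^{-\sigma^2y^2/2}+\frac{2^{-m}}{(1+|y|)^3}\Big).\tag{7}$$

For $|y|\le y_0$, this follows from Lemma 4.3. For $y_0<|y|\le2^{8m}$, use Lemma 4.4 together with Lemma 4.3 at $z=\lambda$, and note that $e^{-m^2}\le2^{-m}(1+|y|)^{-3}$. For $|y|>2^{8m}$, use Lemma 4.3 at $z=\lambda$ and $(2^m/|y|)^4\le2^{-m}(1+|y|)^{-3}$. In each case, the remaining factor $\exp(2^{-m}(1+4|\lambda|))$ is at most $1+2^{-3m/4}$.

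Fix $x$ with $|x|\le32m^2\sigma^2$ and put $\lambda=x/\sigma^2$. Apply Fourier inversion to the function $x'\mapsto e^{\lambda x'}f_X(x')$. By (7),

$$f_X(x)\le\frac{e^{-\lambda x}}{2\pi}\int\big|\mathrm E\,e^{(\lambda+\mathrm iy)X}\big|\,dy\le(1+2^{-3m/4})\,e^{-x^2/(2\sigma^2)}\Big(\frac1{\sigma\sqrt{2\pi}}+\frac{2^{-m}}{2\pi}\Big).$$

Since $\sigma=m^{O(1)}$, rescaling gives $f\le(1+2^{-m/2})\varphi$ everywhere.

Finally, (7) with $\lambda=0$ and $y=t/\sigma$ gives

$$|\hat f(t)|\le2e^{-t^2/2}+2^{1-m}\sigma^3|t|^{-3},$$

which is at most $2^{-m/2}|t|^{-3}$ for $|t|\ge m$. ■

## 5 DISCUSSION

The result is asymptotic. We chose the parameters to keep the proof short, and they give $C=51$ with large constants. The scheme as stated is therefore not competitive at practical sketch sizes, and we report no experiments. It remains open whether exactly Gaussian, pairwise independent rows are possible with nearly linear space and the constant update time of one permutation hashing.

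Three-wise independence fixes the variance but does not give exponential tail bounds for the plain average. The usual remedy applies. Split the $k$ rows into $O(\log(1/\varepsilon))$ independently generated blocks, and take the median of the block averages. For SimHash, this has error $O(\sqrt{V\log(1/\varepsilon)})$ with probability $1-\varepsilon$. The update time grows by the number of blocks, and every coordinate still satisfies (1).

The lower bounds cover linear densifications with bounded cancellation. They do not exclude nonlinear routines. Removing the bound on cancellation may be difficult, since strong lower bounds for unrestricted linear data structures are tied to matrix rigidity [Dvir et al., 2019].

## References

[Alon et al., 1986] Alon, N., Babai, L., and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7(4):567–583.

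[Charikar, 2002] Charikar, M. (2002). Similarity estimation techniques from rounding algorithms. In *STOC*, pages 380–388.

[Charikar et al., 2002] Charikar, M., Chen, K., and Farach-Colton, M. (2002). Finding frequent items in data streams. In *ICALP*.

[Dahlgaard et al., 2017] Dahlgaard, S., Knudsen, M. B. T., and Thorup, M. (2017). Fast similarity sketching. In *FOCS*, pages 663–671.

[Datar et al., 2004] Datar, M., Immorlica, N., Indyk, P., and Mirrokni, V. (2004). Locality-sensitive hashing scheme based on p-stable distributions. In *SoCG*.

[Devroye, 1986] Devroye, L. (1986). *Non-Uniform Random Variate Generation*. Springer.

[Dvir et al., 2019] Dvir, Z., Golovnev, A., and Weinstein, O. (2019). Static data structure lower bounds imply rigidity. In *STOC*.

[Kapralov et al., 2016] Kapralov, M., Potluru, V. K., and Woodruff, D. P. (2016). How to fake multiply by a Gaussian matrix. arXiv:1606.05732.

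[Kemp, 1997] Kemp, A. W. (1997). Characterizations of a discrete normal distribution. *Journal of Statistical Planning and Inference*, 63(2):223–229.

[Korakitis and Nakos, 2026] Korakitis, A. and Nakos, V. (2026). Fast quantized Johnson–Lindenstrauss transforms. arXiv:2610.16289.

[Le et al., 2013] Le, Q., Sarlós, T., and Smola, A. (2013). Fastfood: Approximate kernel expansions in loglinear time. In *ICML*. Full version arXiv:1408.3060.

[Li et al., 2012] Li, P., Owen, A., and Zhang, C.-H. (2012). One permutation hashing. In *NIPS*, pages 3113–3121.

[Mahabadi et al., 2026] Mahabadi, S., Silwal, S., and Wagner, T. (2026). Random Fourier features in near-linear time. arXiv:2610.14751.

[Mai et al., 2019] Mai, T., Rao, A., Kapilevich, M., Rossi, R., Abbasi-Yadkori, Y., and Sinha, R. (2019). On densification for minwise hashing. In *UAI*, PMLR 115:831–840.

[Pagh, 2013] Pagh, R. (2013). Compressed matrix multiplication. *ACM Transactions on Computation Theory*, 5(3).

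[Rahimi and Recht, 2007] Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. In *NIPS*.

[Shrivastava, 2017] Shrivastava, A. (2017). Optimal densification for fast and accurate minwise hashing. In *ICML*, pages 3154–3163.

[Shrivastava and Li, 2014] Shrivastava, A. and Li, P. (2014). Densifying one permutation hashing via rotation for fast near neighbor search. In *ICML*, pages 557–565.

[Smola, 2026] Smola, A. J. (2026). One-bit estimators via the balanced fast Johnson-Lindenstrauss transform. arXiv:2611.35730.

[Szegő, 1975] Szegő, G. (1975). *Orthogonal Polynomials*. American Mathematical Society, fourth edition.

[Trefethen and Weideman, 2014] Trefethen, L. N. and Weideman, J. A. C. (2014). The exponentially convergent trapezoidal rule. *SIAM Review*, 56(3):385–458.

[Yu et al., 2015] Yu, F. X., Bhaskara, A., Kumar, S., Gong, Y., and Chang, S.-F. (2015). On binary embedding using circulant matrices. arXiv:1511.06480.
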